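\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{The Optimal Worst-case Disclosure Probability of Consensus-based Data Aggregation\\ with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Cai, Cheng, Pan and Shi aggregate private data by average consensus with zero-sum noise of size at most $\alpha\rho^k$ at iteration $k$. They measure privacy by the probability $\sigma$ that an initial state is estimated to within $\epsilon$. We determine the smallest worst-case $\sigma$ under this noise constraint, for $0<\epsilon\le\alpha\rho$ and a flat prior on the data. The worst case is over connected networks and passive coalitions that know the topology and may know other nodes' data, excluding only the cases in which no exact broadcast algorithm protects the target. The optimum is $(2m-1)/m^2$, where $m=\lceil\alpha/\epsilon\rceil$. It is attained by an algorithm that uses the network size, a spanning tree and a data-independent setup by local broadcast, but no secure channel or pre-shared key. A trusted noise dealer cannot do better. In contrast, when each node cancels its own bounded noise, there are networks in which one neighbor who knows the weights succeeds with probability one. We also find the sharp leading constant under a variance constraint.
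\end{abstract}

\section{Introduction}

Sensor and metering networks often need the sum of values that the individual nodes do not want to reveal. In an ad hoc network this has to be done without a trusted party, and preferably without secure channels or keys installed in advance. Average consensus with added noise is a natural tool. The noise hides the data in the early iterations and is cancelled later, so the limit is exact.

The difficulty is that cancellation itself leaks information. An attacker sees the entire sequence of messages from several nodes, and also learns the sum. A privacy guarantee has to cover every way of combining these observations.

Mo and Murray \cite{mo} analyzed this approach for Gaussian noise. He, Cai, Cheng, Pan and Shi \cite{scda} showed that zero-sum noise with $\|\theta(k)\|_\infty\le\alpha\rho^k$ gives exact consensus deterministically. For their algorithm SCDA, they state that a neighbor who misses some neighbor of node $j$ can estimate $x_j(0)$ to within $\epsilon$ with probability at most
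\begin{equation}\label{old}
\max_{\nu}\int_{\nu-\epsilon}^{\nu+\epsilon}f_{\theta_j(0)}(y)\,dy .
\end{equation}
Their first noise lies in $[-\alpha\rho/2,\alpha\rho/2]$, and for the uniform law (\ref{old}) equals $\min\{1,2\epsilon/(\alpha\rho)\}$. The closest later works are \cite{opac,tit}. They assume that the attacker does not know the topology, obtain the same formula, and identify uniform noise as optimal for a given variance. The problem of minimizing the disclosure probability subject to exact consensus is posed in \cite{tit}. In \cite{opac} it is noted that (\ref{old}) can fail for an attacker who knows the topology and hears all neighbors of the target, and secrets shared between neighbors are introduced as a remedy.

Other work uses different privacy measures. Mutual information is studied in \cite{fer} and differential privacy in \cite{noz,inca}. Gupta, Katz and Chopra \cite{gkc} hide everything but the sum from coalitions that do not cut the network. They need private links, data in a known finite range, and masks at least as large as that range. None of these results gives the best disclosure probability for bounded noise.

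In this paper we find that probability. The attacker is a passive coalition that knows the topology, uses any estimator, and may know the data of other nodes. The prior on the data is flat. A parameter $h$, defined in Section~\ref{sec:model}, counts the unknown values among which the target is hidden. For the attacker of \cite{scda}, the assumption made there is exactly $h\ge2$. Let $0<\epsilon\le\alpha\rho$ and $m=\lceil\alpha/\epsilon\rceil$. The contributions are as follows.

First, we show that (\ref{old}) does not extend to an attacker who knows the weights, even if $h\ge2$. On suitable networks the disclosure probability of SCDA is one.

Second, we give an algorithm that meets the noise conditions of \cite{scda} and, whenever $h\ge2$, has disclosure probability at most
\[
\min\Big\{\frac{2m-1}{m^2},\ \frac1m\Big(1+\frac{1.6}{\sqrt{h-1}}\Big)\Big\}<\frac{2\epsilon}{\alpha}.
\]
This is below the value stated for SCDA with uniform noise, and it holds against stronger attackers. The algorithm needs the network size, a spanning tree and a setup phase by local broadcast. If $\rho$ is close enough to one, the setup needs no additional messages.

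Third, we prove that $(2m-1)/m^2$ is the exact worst-case optimum, even among algorithms whose noise is supplied by a trusted dealer. The matching attacker knows all but two of the initial states. If instead the first noise has second moment at most $\tau^2$, the optimum is $(12/(5\sqrt5)+o(1))\epsilon/\tau$ as $\epsilon/\tau\to0$, and uniform noise does not attain it.

Several tools are borrowed. The setup applies the modular masking of \cite{gkc} to the noise instead of the data. Privacy from broadcasts that the attacker does not hear goes back to Franklin and Yung \cite{fy}. Correlations are removed by conditioning, as in \cite{rt}. The lower bounds use two inequalities for heaviest lattice paths. These are discrete relatives of the Pr\'ekopa--Leindler inequality; see \cite{green} and, for the lattice path functional, \cite{gr}. We prove the forms that we need.

Section~\ref{sec:model} gives the model. Section~\ref{sec:main} presents the algorithm and the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

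\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}
The network is a fixed connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. Node $i$ has neighbor set $N_i$ and degree $d_i$, and $N[i]=N_i\cup\{i\}$. Communication is by synchronous local broadcast, so whatever node $i$ sends is received by all of $N_i$. The nodes know $n$. A rooted spanning tree of known depth $D$ is fixed, and each node knows its parent, its children and its own depth.

An \emph{attacker} is described by three sets $(C,O,J)$.
\begin{itemize}
\item $C\neq\emptyset$ is the coalition. Its nodes follow the algorithm, and the attacker knows their random coins.
\item $O\supseteq\bigcup_{i\in C}N[i]$ is the set of overheard nodes. The attacker receives everything they send.
\item $J\supseteq C$ is the set of nodes whose initial states the attacker knows.
\end{itemize}
The attacker also knows the graph and the algorithm, and has unlimited computing power. The observations allowed in \cite{scda} correspond to $C=J=\{i\}$ and $O=N[i]$.

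A link is \emph{hidden} if at least one of its ends is outside $O$. No hidden link has an end in $C$. For a target $j\notin J$, let $K_j$ be the component of $j$ in the graph formed by $V$ and the hidden links, and put
\[
h=|K_j\setminus J| .
\]
When $J=C$, we have $h\ge2$ if and only if $N[j]\not\subseteq O$.

\subsection{Problem Formulation}
Node $i$ holds a real number $x_i(0)$, and $\bar x$ is the average of these numbers. At iteration $k$ it broadcasts $x_i^+(k)$, where
\begin{equation}\label{dyn}
x^+(k)=x(k)+\theta(k),\qquad x(k+1)=Wx^+(k).
\end{equation}
Here $W$ is the Metropolis matrix: $w_{iv}=1/(1+\max\{d_i,d_v\})$ on links, the other off-diagonal entries vanish, and the rows sum to one. It is symmetric, and $\lambda=\|W-\one\one^T/n\|_2<1$.

An \emph{algorithm} specifies, for each network, how $\theta$ is generated. It is \emph{exact} if $x(k)\to\bar x\one$ almost surely for every $x(0)$. For $\alpha>0$ and $0<\rho<1$, it is \emph{admissible} if
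\begin{equation}\label{adm}
\|\theta(k)\|_\infty\le\alpha\rho^k\ \ (k\ge0),\qquad \sum_{k\ge0}\sum_{i\in V}\theta_i(k)=0 .
\end{equation}
Admissible algorithms are exact \cite{scda}. In a \emph{broadcast algorithm}, the nodes have independent private coins and communicate only by local broadcast, possibly including a setup phase before iteration $0$. A general algorithm may generate $\theta$ in any way, for example through a trusted dealer who sees all the data.

We model the absence of prior information by independent initial states, uniform on $[-M,M]$, with $M$ large. The \emph{disclosure probability} of node $j$ is
\begin{equation}\label{sig}
\sigma_j=\limsup_{M\to\infty}\ \sup_{\hat x}\ \Pr\{|\hat x-x_j(0)|\le\epsilon\},
\end{equation}
where $\hat x$ ranges over all measurable functions of the attacker's entire view. The problem is to minimize $\sigma_j$ subject to (\ref{adm}).

\section{Optimally Private and Accurate Data Aggregation}\label{sec:main}

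We first identify an obstruction that guides the design. We then give the algorithm and study its convergence, privacy, optimality and complexity.

\subsection{Algorithm Design}
In SCDA every node cancels its own noise. The next theorem shows that this is unsafe.

\begin{theorem}\label{thm:self}
For every $d\ge4$ there is a network on $d+3$ nodes, with $N_v\not\subseteq N[v']$ for all adjacent $v,v'$, that contains adjacent nodes $i,j$ with the following property. Suppose that $|\theta_v(0)|\le a$ and $\sum_k\theta_v(k)=0$ for every node $v$. Then the attacker $C=J=\{i\}$, $O=N[i]$ has an estimate that always satisfies
\[
|\hat x-x_j(0)|\le \frac{3a}{d+1}.
\]
In particular, SCDA has $\sigma_j=1$ once $d+1\ge3\alpha\rho/(2\epsilon)$.
\end{theorem}

The attacker recovers a linear combination of two initial states exactly. Such disclosed combinations were studied in \cite{mo}; here the weights make one coefficient small. The attack uses the weights, so it does not address a model in which the topology is secret.

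We therefore let the nodes cancel the \emph{average} noise, which they compute in advance under modular masks. Assume $0<\epsilon\le\alpha\rho$ and put
\[
m=\lceil\alpha/\epsilon\rceil\ge2,\qquad \gamma=\frac{2\alpha}{m-1}>2\epsilon,\qquad P=nm .
\]
We call Algorithm~\ref{alg} balanced consensus-based data aggregation (BCDA). Steps 1--4 form one \emph{trial} of the setup, and they do not involve the data.

\begin{algorithm}
\caption{BCDA at node $i$}\label{alg}
{\small
\begin{algorithmic}[1]
\STATE Independently draw $\xi_i$ uniformly from $\{0,\dots,m-1\}$ and, for each $v\in N_i$, $r_{iv}$ uniformly from $\Z_P$. Broadcast the list $(r_{iv})_{v\in N_i}$.
\STATE Set $z_i=\xi_i+\sum_{v\in N_i}(r_{vi}-r_{iv})\bmod P$.
\STATE Add the $z_v$ modulo $P$ up the tree, and pass the total $\Xi\in\{0,\dots,P-1\}$ back down. Set $\bar\theta=\gamma\Xi/n-\alpha$.
\STATE If $|\bar\theta|>\alpha\rho/(1-\rho)$, reject the trial and return to step 1.
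\STATE Run (\ref{dyn}) with $\theta_i(0)=\gamma\xi_i-\alpha$ and
\[
\theta_i(k)=-(1-\rho)\rho^{k-1}\bar\theta,\qquad k\ge1 .
\]
\end{algorithmic}}
\end{algorithm}

\subsection{Convergence and Accuracy of BCDA}

\begin{theorem}\label{thm:conv}
Let $0<\epsilon\le\alpha\rho$. If $\rho\ge1/2$, the first trial is always accepted. For every $\rho$, each trial is accepted with probability at least $\max\{\rho/3,\,1-2e^{-n\rho^2/2}\}$. After acceptance, every realization satisfies (\ref{adm}) and, for $k\ge1$,
\[
\|x(k)-\bar x\one\|_\infty\le\lambda^k\big(\|x(0)-\bar x\one\|_2+\alpha\sqrt n\big)+\alpha\rho^{k-1}.
\]
\end{theorem}

Thus any node can report the exact sum $n\bar x$ in the limit.

\subsection{Privacy of BCDA}
Some targets cannot be protected at all. The following is a broadcast version of the classical partition argument for private computation \cite{ck}.

\begin{theorem}\label{thm:nec}
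Under any exact broadcast algorithm, the attacker can determine $\sum_{v\in K_j}x_v(0)$ almost surely. Hence $\sigma_j=1$ when $h=1$.
\end{theorem}

We require privacy in all the remaining cases.

\begin{definition}\label{def}
An algorithm is \emph{strongly $(\epsilon,\sigma)$-data-private} if $\sigma_j\le\sigma$ for every connected network, every attacker $(C,O,J)$ and every $j\notin J$ with $h\ge2$.
\end{definition}

Let $c_t$ be the largest point probability of a sum of $t$ independent uniform variables on $\{0,\dots,m-1\}$.

\begin{theorem}\label{thm:priv}
Let $0<\epsilon\le\alpha\rho$. For every network, attacker and target with $h\ge2$, BCDA satisfies
\begin{align}
\sigma_j&\le\frac{1+(m-1)c_{h-1}}{m}\nonumber\\
&\le\min\Big\{\frac{2m-1}{m^2},\ \frac1m\Big(1+\frac{1.6}{\sqrt{h-1}}\Big)\Big\}.\label{main}
\end{align}
For finite $M>\alpha$, the success probability exceeds this bound by at most $h\alpha/M$. Both statements remain true if the attacker also receives $x_v^+(k)$ for all $v\in V$ and $k\ge0$.
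\end{theorem}

\begin{remark}
Under the same constraint (\ref{adm}), the bound (\ref{main}) is less than $\rho$ times the value $2\epsilon/(\alpha\rho)$ stated for SCDA with uniform noise. As $h\to\infty$, the limiting ratio is at most $\rho/2$. This numerical gain comes from using the full amplitude $\alpha$ at iteration $0$. The main content of the theorem is that all other observations together cost at most a factor $2-1/m$ over the value $1/m$ that the first message alone gives away.
\end{remark}

\subsection{Optimality of BCDA}
The next theorem covers general algorithms. The noise may be correlated between nodes and may depend on the data, and no bound is imposed on it after iteration $0$.

\begin{theorem}\label{thm:low}
Consider an exact algorithm with $\|\theta(0)\|_\infty\le\alpha$, and let $m=\lceil\alpha/\epsilon\rceil$. Fix a network, sets $C$ and $O$, and $j\in O\setminus C$.
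\begin{enumerate}
\item For every $J$, we have $\sigma_j\ge1/m$.
\item Suppose that $K_j\cap O$ contains $N\ge1$ nodes other than $j$. For one such node $l$, the attacker with $J=V\setminus\{j,l\}$ has $h=2$ and
\[
\sigma_j\ge\frac{2m-1}{m^2}-\sqrt{\frac{\ln m}{2N}} .
\]
The last term can be omitted if the $\theta_v(0)$ are independent of each other and of the data.
\end{enumerate}
Consequently, for $0<\epsilon\le\alpha\rho$, an admissible, strongly $(\epsilon,\sigma)$-data-private algorithm exists if and only if
\[
\sigma\ge\frac{2m-1}{m^2}.
\]
\end{theorem}

The same method treats the variance constraint considered in \cite{opac,tit}.

\begin{theorem}\label{thm:var}
Let $\tau>\epsilon$ and $\kappa=12/(5\sqrt5)$. Consider exact algorithms with $\E\,\theta_i(0)^2\le\tau^2$ for all $i$ and all $x(0)$. Let $\sigma^*$ be the infimum of those $\sigma$ for which one of them is strongly $(\epsilon,\sigma)$-data-private. Then
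\[
\frac{\kappa\epsilon}{\tau+4\epsilon}\le\sigma^*\le\frac{\kappa\epsilon}{\tau-\epsilon}.
\]
The upper bound is obtained from BCDA with a rounded parabolic law in place of the uniform law.
\end{theorem}

\begin{remark}
Centered uniform noise of variance $\tau^2$ has amplitude $\sqrt3\tau$. By Theorem~\ref{thm:low}, its worst-case disclosure probability is at least $(2/\sqrt3-o(1))\epsilon/\tau$ as $\epsilon/\tau\to0$. Since $2/\sqrt3>1.15$ and $\kappa<1.08$, uniform noise is not optimal at fixed variance under Definition~\ref{def}.
\end{remark}

\subsection{Complexity of BCDA}
A trial takes $2D+1$ rounds, in which node $i$ broadcasts at most $d_i+2$ residues modulo $nm$. The expected number of trials is at most $3/\rho$. Each later iteration costs one real broadcast per node, as in SCDA.

When the noise may decay slowly, the setup can be carried in the low-order digits of the consensus messages, in the manner of quantization-based embedding \cite{cw}.

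\begin{theorem}\label{thm:emb}
Let $0<\epsilon\le\alpha\rho$. On every network with $\rho^{2D+3}\ge1-\rho$, there is an admissible broadcast algorithm whose only messages are the $x_i^+(k)$ and which satisfies (\ref{main}) for every attacker $(C,O,J)$ and target with $h\ge2$.
\end{theorem}

\section{Conclusions and Further Discussions}\label{sec:end}
For $0<\epsilon\le\alpha\rho$, the optimal disclosure probability under (\ref{adm}), in the sense of Definition~\ref{def}, is $(2m-1)/m^2$. Local broadcast suffices to attain it, and a trusted dealer does not lower it.

Several questions remain. The matching lower bound uses an attacker who knows other nodes' data. For attackers with $J=C$, or for a fixed $h\ge3$, we only locate the optimum between $1/m$ and (\ref{main}). The ratio of these bounds is less than two and tends to one as $h$ grows. We also do not know whether the separate setup can be avoided for small $\rho$. Changing topologies and active attackers have not been considered.

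\appendices

\section{The proof of Theorem \ref{thm:self}}
\begin{IEEEproof}
Take the cycle $i,j,l,b$, a further node $u$, and nodes $v_1,\dots,v_{d-2}$, each joined to $i$, $j$ and $u$. All degrees are at least two, and the only triangles are $\{i,j,v_t\}$. The nodes $i,j,v_t$ have the respective neighbors $b,l,u$, each adjacent to neither of the other two. This gives the condition on neighbor sets.

We have $w_{jl}=1/(d+1)$ and $w_{bl}=1/3$. For $v\in\{j,b\}$, node $i$ hears all of $N[v]\setminus\{l\}$. It can therefore compute
\begin{align*}
R_v(k)&=x_v^+(k+1)-\sum_{v'\in N[v]\setminus\{l\}}w_{vv'}x_{v'}^+(k)\\
&=w_{vl}x_l^+(k)+\theta_v(k+1).
\end{align*}
With $\beta=3/(d+1)$, the unknown $x_l^+(k)$ cancels in $R_j(k)-\beta R_b(k)$. Since $\sum_{k\ge1}\theta_v(k)=-\theta_v(0)$,
\[
x_j^+(0)+\sum_{k\ge0}\big(R_j(k)-\beta R_b(k)\big)=x_j(0)+\beta\theta_b(0).
\]
This is the required estimate. For SCDA, $a=\alpha\rho/2$.
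\end{IEEEproof}

\section{The proof of Theorem \ref{thm:conv}}
Here and below, log-concave sequences are understood to have no internal zeros. They are unimodal, and the convolution of two of them is log-concave \cite{kg}.

\begin{IEEEproof}
The masks cancel in $\sum_i z_i$, and $\sum_i\xi_i<P$. Hence $\Xi=\sum_i\xi_i$, and $\bar\theta$ is the average of the numbers $\gamma\xi_i-\alpha\in[-\alpha,\alpha]$. In particular $|\bar\theta|\le\alpha$, so no trial is rejected when $\rho\ge1/2$.

In general, a trial is accepted if $|\bar\theta|\le\alpha\rho$. By Hoeffding's inequality this fails with probability at most $2e^{-n\rho^2/2}$. With $L=n(m-1)$, the same event is $|\Xi-L/2|\le\rho L/2$. Since $\rho L\ge\rho m\ge1$, this window contains at least $\lfloor\rho L\rfloor\ge\rho L/2$ integers. The law of $\Xi$ is symmetric and unimodal, so these are the most likely of its $L+1\le3L/2$ values. The event thus has probability at least $\rho/3$.

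Steps 4 and 5 give $|\theta_i(k)|\le\alpha\rho^k$ and $\sum_{k\ge1}\theta_i(k)=-\bar\theta$, which proves (\ref{adm}). Since $W\one=\one$, for $k\ge1$ we have $x(k)=W^kx^+(0)-(1-\rho^{k-1})\bar\theta\one$. Therefore
\begin{align*}
x(k)-\bar x\one={}&\big(W^k-\tfrac1n\one\one^T\big)\big(x(0)-\bar x\one+\theta(0)\big)\\
&+\rho^{k-1}\bar\theta\one ,
\end{align*}
and the error bound follows.
\end{IEEEproof}

\section{The proof of Theorem \ref{thm:nec}}
\begin{IEEEproof}
Fix $M$. Let $X$ consist of the data and coins of the nodes in $K_j$, and let $X'$ consist of those of the other nodes. Let $T_t$ be the record of all broadcasts from $O$ in the first $t$ rounds, including any setup rounds.

A link leaving $K_j$ is not hidden, so both of its ends are in $O$. By induction, the messages sent from $K_j$ in round $t+1$ are functions of $(X,T_t)$, and the other messages are functions of $(X',T_t)$. Conditioning further on functions of these two kinds preserves conditional independence of $X$ and $X'$. Hence $X$ and $X'$ are independent given $T_t$ for every $t$. By martingale convergence they are independent given $T_\infty$.

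For $i\in C$, the record $T_\infty$ determines $x_i(k)$ for $k\ge1$, and so it determines $\bar x$. Thus
\[
\sum_{v\in K_j}x_v(0)=n\bar x-\sum_{v\notin K_j}x_v(0)
\]
is a function of $X$ and also, almost surely, a function of $(X',T_\infty)$. Given $T_\infty$ it is independent of itself, and hence constant. If $h=1$, the attacker knows every term of this sum except $x_j(0)$.
\end{IEEEproof}

\section{The proof of Theorem \ref{thm:priv}}
The first step allows a general law for the $\xi_i$, because it is used again in Appendix~\ref{ap:var}.

\begin{lemma}\label{lem:red}
Run Algorithm~\ref{alg} with the $\xi_i$ drawn independently from any law on $\{0,\dots,m-1\}$ for which acceptance has positive probability, and with $\gamma=2\alpha/(m-1)>2\epsilon$. Let $j\in H\subseteq K_j\setminus J$. For a single unconditioned trial, put
\[
S=\sum_{v\in H}\xi_v,\qquad g(s)=\max_a\Pr\{\xi_j=a\mid S=s\}.
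\]
For $M>\alpha$, every estimator, even one that also sees all $x^+(k)$, succeeds with probability at most
\[
\E[g(S)\mid\text{acceptance}]+|H|\alpha/M .
\]
\end{lemma}

\begin{IEEEproof}
The rejected trials, including their number, are independent of the accepted trial and of the data. They can be ignored. Acceptance depends only on $\xi$, so the masks of the accepted trial are still uniform and independent of $\xi$.

Condition on $\xi$ and on the masks $r_{iv}$ with $i\in O$. The other masks enter $z\in\Z_P^V$ through the homomorphism
\[
r\mapsto\sum_{i\notin O}\sum_{v\in N_i}r_{iv}(\mathbf e_v-\mathbf e_i),
\]
where the $\mathbf e_v$ are the coordinate vectors. Its image is generated by the differences along hidden links. This is the subgroup of vectors that sum to zero on each component of the hidden graph. So $z$ is uniform on a coset of this subgroup, and the coset depends on $\xi$ only through the sums of $\xi$ over these components. The attacker's view of the trial is a function of $\xi_C$, the masks sent from $O$, and $z$.

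Write $y=x^+(0)$ and
\[
Y=\big(x_{V\setminus H}(0),\ \xi_{V\setminus H},\ S,\ y_H\big).
\]
Since $H\subseteq K_j\setminus J$, the variable $Y$ determines $x_J(0)$, $\xi_C$ and all component sums of $\xi$. It also determines $\bar\theta$ and $y$, and hence every $x^+(k)$. The conditional law of the entire view given $(x(0),\xi)$ therefore depends only on $Y$. It suffices to bound estimators based on $Y$.

Let $\mathcal E$ be the event that $|y_v|\le M-\alpha$ for all $v\in H$. Its probability is $(1-\alpha/M)^{|H|}\ge1-|H|\alpha/M$. On $\mathcal E$, the conditional density of $y_H$ given $\xi$ and $x_{V\setminus H}(0)$ equals $(2M)^{-|H|}$, whatever $\xi$ is. Hence, on $\mathcal E$, the law of $\xi_H$ given $Y$ is its law given $(S,\xi_{V\setminus H})$. These variables determine acceptance, so this is the law of $\xi_H$ given $S$ in an unconditioned trial.

Given $Y$, the possible values of $x_j(0)=y_j+\alpha-\gamma\xi_j$ are more than $2\epsilon$ apart. An estimate is within $\epsilon$ of at most one of them. On $\mathcal E$, its conditional success probability is therefore at most $g(S)$.
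\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:priv}]
Apply Lemma~\ref{lem:red} with $H=K_j\setminus J$. Let $q$ be the law of a sum of $h-1$ uniform variables on $\{0,\dots,m-1\}$, and let $\pi$ be the law of $S$. Both are symmetric and log-concave, and
\[
\pi(s)=\frac1m\sum_{a=0}^{m-1}q(s-a),\qquad
g(s)=\frac{\max_{0\le a<m}q(s-a)}{m\,\pi(s)} .
\]
Let $t_0=\lceil(h-1)(m-1)/2\rceil$, which is a mode of $q$. The numerator of $g(s)$ equals $q(s)$ for $s<t_0$. It equals $q(t_0)=c_{h-1}$ for $t_0\le s\le t_0+m-1$, and $q(s-m+1)$ for larger $s$. Summing over $s$ gives
\begin{equation}\label{Eg}
\E\,g(S)=\frac{1+(m-1)c_{h-1}}{m}.
\end{equation}

It remains to show that conditioning on acceptance does not increase this mean. The function $g$ is symmetric about $s_0=h(m-1)/2$. For $s_0\le s\le t_0+m-1$, its numerator is constant and $\pi(s)$ is nonincreasing. For $t_0+m-1\le s\le h(m-1)$, put $t=s-m+1$. Then
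\[
\frac1{g(s)}=\sum_{a=0}^{m-1}\frac{q(t+a)}{q(t)},
\]
which is nonincreasing in $t$ by log-concavity. So $g$ is a nondecreasing function of $|s-s_0|$.

Let $A(s)$ be the acceptance probability given $S=s$. Acceptance means that $S+\sum_{v\notin H}\xi_v$ lies in an integer interval symmetric about $n(m-1)/2$. Thus $A$ is the convolution of the indicator of that interval with the law of $-\sum_{v\notin H}\xi_v$. It is log-concave and symmetric about $s_0$, and so it is nonincreasing in $|s-s_0|$. For an independent copy $S'$ of $S$, it follows that
\[
(g(S)-g(S'))(A(S)-A(S'))\le0 .
\]
Taking expectations gives $\E[g(S)A(S)]\le\E g(S)\,\E A(S)$. That is, $\E[g(S)\mid\text{acceptance}]\le\E g(S)$.

Together with (\ref{Eg}), this proves the first inequality in (\ref{main}) and its version for finite $M$. For the second inequality, use $c_t\le1/m$ and the bound $c_t<2\sqrt{2/\pi}/(m\sqrt t)<1.6/(m\sqrt t)$, valid for all $t\ge1$ and $m\ge2$ \cite[inequality (5)]{mr}.
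\end{IEEEproof}

\section{The proof of Theorem \ref{thm:low}}
A \emph{chain} is a finite subset of $\Z^2$ that is totally ordered by the coordinatewise order. For nonnegative sequences $p,q$, define
\[
F(p,q)=\sup_{\Gamma\text{ a chain}}\ \sum_{(a,b)\in\Gamma}p_aq_b .
\]
The first lemma turns chains into attacks. We write $\Ent$ for Shannon entropy in nats.

\begin{lemma}\label{lem:att}
Consider any exact algorithm, and let $C,O,j,N$ be as in part 2 of Theorem~\ref{thm:low}. Fix $M$ and a real number $u_0$. Let $I_a=[u_0+2\epsilon a,\,u_0+2\epsilon(a+1)]$ for $a\in\Z$, and let $Q_v$ be a measurable function of $\theta_v(0)$ with $\theta_v(0)\in I_{Q_v}$. Assume $\Ent(Q_j)<\infty$. Then there are $l\in (K_j\cap O)\setminus\{j\}$ and a discrete variable $Z$ such that, for $J=V\setminus\{j,l\}$, the supremum in (\ref{sig}) is at least
\begin{equation}\label{att}
\E\,F(p^Z,q^Z)-\sqrt{\Ent(Q_j)/(2N)} .
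\end{equation}
Here $p^Z$ and $q^Z$ are the conditional laws of $Q_j$ and $Q_l$ given $Z$. The last term can be omitted if the $Q_v$ are independent.
\end{lemma}

\begin{IEEEproof}
List the $N$ nodes as $l_1,\dots,l_N$, and put $Z_t=(Q_{l_1},\dots,Q_{l_{t-1}})$. The chain rule for mutual information gives
\[
\sum_{t=1}^N I(Q_j;Q_{l_t}\mid Z_t)\le\Ent(Q_j).
\]
Choose $t$ whose term is at most $\Ent(Q_j)/N$, and put $l=l_t$ and $Z=Z_t$.

The attacker knows $Z$, since $\theta_v(0)=x_v^+(0)-x_v(0)$ is known for $v\in O\cap J$. It learns $\bar x$ from the limit at a node of $C$. Hence it knows $x_j(0)+x_l(0)$, and therefore also $s=\theta_j(0)+\theta_l(0)$.

For a chain $\Gamma$, consider the compact set
\[
T_s=\{u:(u,s-u)\in I_a\times I_b\text{ for some }(a,b)\in\Gamma\}.
\]
Suppose that $u,u'\in T_s$ come from $(a,b)\le(a',b')$, respectively. Then $u-u'\le2\epsilon$ because $a\le a'$. Also $u'-u=(s-u)-(s-u')\le2\epsilon$ because $b\le b'$. So $T_s$ has diameter at most $2\epsilon$. The estimate $x_j^+(0)-\min T_s-\epsilon$, defined arbitrarily if $T_s$ is empty, thus succeeds whenever $(Q_j,Q_l)\in\Gamma$.

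For each value of $Z$, choose a chain whose weight is arbitrarily close to $F(p^Z,q^Z)$. By the inequalities of Pinsker and Jensen, the expected total variation distance between the conditional law of $(Q_j,Q_l)$ and $p^Z\otimes q^Z$ is at most $\sqrt{I(Q_j;Q_l\mid Z)/2}$. This gives (\ref{att}). In the independent case the distance is zero.
\end{IEEEproof}

\begin{lemma}\label{lem:l1}
For nonnegative sequences $p,q$ of lengths $m,m'\ge1$,
\[
F(p,q)\ge\frac{m+m'-1}{mm'}\,\|p\|_1\|q\|_1 .
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $m+m'$. If either length is one, the whole grid is a chain and equality holds. Otherwise we may assume $\|p\|_1=m$ and $\|q\|_1=m'$. Put $u=p_1$, $v=q_1$ and $t=m+m'-2$.

The point $(1,1)$ can be added to any chain that avoids the first row or avoids the first column. Deleting the first entry of $p$ or of $q$, the induction hypothesis gives
\[
F(p,q)\ge uv+t\max\Big\{\frac{m-u}{m-1},\frac{m'-v}{m'-1}\Big\}=uv+t+\Lambda,
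\]
where $\Lambda=t\max\{\frac{1-u}{m-1},\frac{1-v}{m'-1}\}$. We must show $uv+\Lambda\ge1$.

Since $t=(m-1)+(m'-1)$, we have $\Lambda\ge(1-u)+(1-v)$. Hence $uv+\Lambda\ge1+(1-u)(1-v)$, which suffices if $(1-u)(1-v)\ge0$. In the remaining case, say $u<1<v$, we have $uv\ge u$ and $\Lambda\ge1-u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
Take $u_0=-\alpha$. The intervals $I_0,\dots,I_{m-1}$ cover $[-\alpha,\alpha]$, so we can take $Q_v\in\{0,\dots,m-1\}$. One of these intervals contains $\theta_j(0)$ with probability at least $1/m$. Subtracting its midpoint from $x_j^+(0)$ proves part 1.

For part 2, use Lemma~\ref{lem:att} with $\Ent(Q_j)\le\ln m$. By Lemma~\ref{lem:l1}, $F(p^Z,q^Z)\ge(2m-1)/m^2$ for every value of $Z$. The node $l$ may depend on $M$, but some choice occurs for arbitrarily large $M$. This is enough for the upper limit in (\ref{sig}).

For the final assertion, sufficiency follows from Theorems~\ref{thm:conv} and~\ref{thm:priv}. For necessity, take the complete bipartite graph with one side $\{i,i'\}$ and $N+1$ nodes, including $j$, on the other side. Let $C=\{i\}$ and $O=N[i]$. Every link at $i'$ is hidden, so $K_j\cap O$ consists of those $N+1$ nodes. Apply part 2 and let $N\to\infty$.
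\end{IEEEproof}

\section{The proof of Theorem \ref{thm:var}}\label{ap:var}

\begin{lemma}\label{lem:l2}
For probability distributions $p,q$ on $\Z$,
\[
F(p,q)\ge2\|p\|_2\|q\|_2-\|p\|_\infty\|q\|_\infty .
\]
\end{lemma}

\begin{IEEEproof}
By truncation, deletion of zeros and scaling, it suffices to treat positive sequences of finite lengths $m,m'$ with $\|p\|_2=\|q\|_2=1$. Let $p^*,q^*$ be their nonincreasing rearrangements. A \emph{path} is a chain from $(1,1)$ to $(m,m')$ in which each step raises one coordinate by one. We claim that every path $\Gamma$ satisfies
\begin{equation}\label{rearr}
F(p,q)\ge\sum_{(a,b)\in\Gamma}p_a^*q_b^* .
\end{equation}

This is clear for $m=m'=1$. Otherwise, by symmetry, suppose that the last step of $\Gamma$ raises the first coordinate. Let $p^-$ be $p$ with a smallest entry deleted. An optimal chain for $(p^-,q)$ can be extended by a point in the deleted row: use the largest column that it meets in earlier rows, or column $1$ if there is none. Hence $F(p,q)\ge F(p^-,q)+p_m^*q_{m'}^*$, and (\ref{rearr}) follows by induction on $m+m'$.

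Now partition $[0,1)$ into consecutive half-open intervals $A_a$ of lengths $(p_a^*)^2$, and also into such intervals $B_b$ of lengths $(q_b^*)^2$. Let $\phi=p_a^*$ on $A_a$ and $\psi=q_b^*$ on $B_b$. The pairs $(a,b)$ with $A_a\cap B_b\ne\emptyset$ form a chain. Extend it to a path $\Gamma$.

If $(a,b)$ is the first point of $\Gamma$ in row $a$, then $\psi\le q_b^*$ on $A_a$, so $\int_{A_a}\psi/\phi\le p_a^*q_b^*$. Likewise, $\int_{B_b}\phi/\psi\le p_a^*q_b^*$ if $(a,b)$ is the first point in column $b$. Every point of $\Gamma$ is first in its row or in its column, and only $(1,1)$ is both. Thus
\[
p_1^*q_1^*+\sum_{(a,b)\in\Gamma}p_a^*q_b^*\ge\int_0^1\Big(\frac\psi\phi+\frac\phi\psi\Big)\ge2 .
\]
Combine this with (\ref{rearr}).
\end{IEEEproof}

The parabolic density
\[
f_s(u)=\frac{3}{4\sqrt5\,s}\Big(1-\frac{u^2}{5s^2}\Big)_+
\]
has second moment $s^2$ and $\int f_s^2=\kappa/(4s)$. We use the inequality of Hodges and Lehmann \cite{hl}: every density $f$ with second moment $s^2$ satisfies
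\begin{equation}\label{hl}
\int f^2\ge\frac{\kappa}{4s}.
\end{equation}
Indeed, dropping the positive part in $f_s$ gives $\int ff_s\ge\int f_s^2$, and the Cauchy--Schwarz inequality gives (\ref{hl}).

\begin{IEEEproof}[Proof of Theorem \ref{thm:var}]
We first prove the upper bound. Choose $\gamma\in(2\epsilon,2\tau)$ and put $s=\tau-\gamma/2$. Let $p_a$ be the integral of $f_s$ over $[(a-\frac12)\gamma,(a+\frac12)\gamma]$. It vanishes for $|a|>b$, where $b=\lceil\sqrt5s/\gamma\rceil$. Run Algorithm~\ref{alg} with $m=2b+1$, $\alpha=b\gamma$ and $\rho=1/2$, drawing $\xi_i-b$ from $p$. No trial is rejected, and the algorithm is exact.

The noise $\theta_i(0)$ is distributed as a sample of $f_s$ rounded to the nearest multiple of $\gamma$. Hence $\E\,\theta_i(0)^2\le(s+\gamma/2)^2=\tau^2$. The sequence $p$ samples the convolution of $f_s$ with the indicator of an interval. Convolutions of log-concave functions are log-concave \cite{pre}, so $p$ is log-concave. For fixed $t$, the product $p_ap_{t-a}$ is therefore largest at $a=\lfloor t/2\rfloor$. Lemma~\ref{lem:red} with $|H|=2$ gives
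\begin{align*}
\sigma_j&\le\sum_t\max_ap_ap_{t-a}=\sum_a(p_a^2+p_ap_{a+1})\\
&\le2\sum_ap_a^2\le2\gamma\int f_s^2=\frac{\kappa\gamma}{2\tau-\gamma}.
\end{align*}
Let $\gamma$ decrease to $2\epsilon$.

For the lower bound, use the bipartite network from the proof of Theorem~\ref{thm:low}. Apply Lemma~\ref{lem:att} with $u_0=0$ and $Q_v=\lfloor\theta_v(0)/(2\epsilon)\rfloor$. Let $U$ be an independent uniform variable on $[0,1)$, and put $\tau_1=1+\tau/(2\epsilon)$. Then $\E(Q_v+U)^2\le\tau_1^2$. The entropy of $Q_j$ equals the differential entropy of $Q_j+U$, so it is at most $\frac12\ln(2\pi e\tau_1^2)$. The last term of (\ref{att}) therefore tends to zero as $N\to\infty$, uniformly in $M$.

Write $F=F(p^Z,q^Z)$, $\mu_v=\E[(Q_v+U)^2\mid Z]$ and $\mu=(\mu_j+\mu_l)/2$. Given $Z$, the density of $Q_j+U$ has squared $L^2$ norm $\|p^Z\|_2^2$, and similarly for $l$. Chains inside one row or one column show that $F\ge\max\{\|p^Z\|_\infty,\|q^Z\|_\infty\}$. Lemma~\ref{lem:l2} and (\ref{hl}) now give
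\[
F+F^2\ge2\|p^Z\|_2\|q^Z\|_2\ge\frac{\kappa}{2(\mu_j\mu_l)^{1/4}}\ge\frac{\kappa}{2\sqrt\mu}.
\]
For nonnegative numbers, $F+F^2\ge t$ implies $F\ge t/(1+t)$. Hence $F\ge\kappa/(\kappa+2\sqrt\mu)$. This function of $\mu$ is convex and decreasing, and $\E\mu\le\tau_1^2$. By Jensen's inequality,
\[
\E F\ge\frac{\kappa}{\kappa+2\tau_1}=\frac{\kappa\epsilon}{\tau+(2+\kappa)\epsilon}\ge\frac{\kappa\epsilon}{\tau+4\epsilon}.
\]
As before, fix a node $l$ that occurs for arbitrarily large $M$, and then let $N\to\infty$.
\end{IEEEproof}

\section{The proof of Theorem \ref{thm:emb}}
\begin{IEEEproof}
Put $R=2D+1$ and $\eta=\alpha\rho^{R+1}/(R+1)$. The hypothesis implies $\rho\ge1/2$, so BCDA uses one trial, of $R$ rounds. There are finitely many possible setup messages, counting silence as one. Encode the message of node $i$ in round $k$ as $b_i(k)\in[0,1)$ by a fixed injection, and put $b(0)=0$.

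Use $\theta_i(0)=\gamma\xi_i-\alpha$ and set $u(0)=x^+(0)$. For $1\le k\le R$, define coordinatewise
\[
u(k)=\eta\lfloor Wu(k-1)/\eta\rfloor,\quad e(k)=Wu(k-1)-u(k),
\]
so that $e(k)\in[0,\eta)^n$. The nodes broadcast
\begin{align*}
x^+(k)&=u(k)+\eta b(k),\qquad 1\le k\le R,\\
x^+(R+1)&=Wu(R)+\sum_{k=1}^Re(k).
\end{align*}
A neighbor recovers $u_i(k)$ and $b_i(k)$ from the integer and fractional parts of $x_i^+(k)/\eta$. So these messages can be computed locally, and all nodes know $\bar\theta$ after iteration $R$. For $k\ge R+2$, use $\theta_i(k)=-(1-\rho)\rho^{k-R-2}\bar\theta$.

By (\ref{dyn}), the intermediate noises are
\begin{align*}
\theta(k)&=-e(k)+\eta\big(b(k)-Wb(k-1)\big),\quad 1\le k\le R,\\
\theta(R+1)&=\sum_{k=1}^Re(k)-\eta Wb(R).
\end{align*}
Their entries have absolute value at most $(R+1)\eta=\alpha\rho^{R+1}$. Their total over all nodes and iterations is $\one^Tx^+(R+1)-\one^Tx^+(0)$, which is zero because $\one^Te(k)=\one^Tu(k-1)-\one^Tu(k)$. The later noises have total $-n\bar\theta$, and they are bounded by $\alpha\rho^k$ because $1-\rho\le\rho^{R+2}$. Hence (\ref{adm}) holds.

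All $u(k)$ and $e(k)$, and all messages from iteration $R+1$ on, are functions of $x^+(0)$ and $\bar\theta$. The attacker's view is thus a function of these two quantities, its own data and coins, $x_J(0)$, and the setup messages sent from $O$. All of this is available to the attacker in the last sentence of Theorem~\ref{thm:priv}, so (\ref{main}) applies.
\end{IEEEproof}

\end{document}
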